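\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{question}{Question}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\VVI}{VVI}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}

\title{Symmetry, skew-symmetry, and the solution sets of monotone vector variational inequalities}
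\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the basic multifunctions of continuous monotone vector variational inequalities in finite dimensions, up to adding variables that vanish on all solutions. They are exactly the solution maps of those systems of bi-affine inequalities in which every finite subsystem can be solved, for all weights, within a bounded set. In the same sense, every monotone problem has the weak and the proper Pareto solution set of a skew-symmetric affine problem on a closed convex set, and every compact star-shaped set is a weak Pareto solution set.

We then show that the solution sets of symmetric monotone problems can be disconnected, which answers a question of Hieu. Up to homeomorphism, their disconnected weak Pareto solution sets containing no line are exactly the disconnected epigraphs of lower semicontinuous functions with values in $[0,+\infty]$. Those containing a line are described by a recursion on the dimension, and the disconnected proper Pareto solution sets are classified completely. Finally, two disjoint lines and the Cantor fan occur, up to homeomorphism, as weak Pareto solution sets of monotone bicriteria problems, but of no symmetric monotone problem.
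\end{abstract}

\noindent\textbf{Keywords:} Monotone vector variational inequality; basic multifunction; symmetric problem; skew-symmetric problem; disconnectedness; convex vector optimization

\section{Introduction}

Vector variational inequalities (VVIs) go back to Giannessi \cite{G80}. The topology of their solution sets is usually studied through the \emph{basic multifunction}, which assigns to each vector of weights the solution set of the weighted scalar problem \cite{LKLY98}. Two kinds of monotone VVIs come from optimization. Convex problems lead to symmetric VVIs, and linear fractional problems lead to skew-symmetric affine ones.

A monotone VVI on a compact convex set has a connected weak Pareto solution set \cite{LY2000}. For monotone affine problems on polyhedra, Yen and Yao \cite{YY2011} proved that a disconnected solution set has no bounded component. Hieu \cite{Hieu18} extended this to the weak and the proper Pareto solution sets of all continuous monotone VVIs. These theorems give necessary conditions, and they leave open which sets actually occur.

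The role of symmetry has also remained open. Skew-symmetric problems with many components are known \cite{HieuNum}. Hieu \cite{Hieu18} expressed the view that non-symmetric problems have the richer topology, and asked whether symmetric monotone VVIs always have connected solution sets \cite[Question 5.2]{Hieu18}. The weak Pareto solution set of a convex problem is known to be connected when the constraint set is compact \cite{W83}, when all weighted problems have bounded solution sets \cite[Theorem 6.4]{HKKS}, and when the data are convex polynomials \cite{Hieu26}. The general convex case is listed as open in \cite[Remark 18]{Hieu26}.

Our first main result, Theorem \ref{thm_char}, characterizes the basic multifunctions of monotone VVIs, provided that one may add variables which vanish on all solutions. It shows that skew-symmetric affine problems on closed convex sets, not necessarily polyhedral, already produce all of them. In the bounded case the characterization becomes a test on finite sets of points of the graph (Theorem \ref{thm_bounded}). With this test we realize every compact star-shaped subset of $\R^n$ as a weak Pareto solution set with $n+1$ criteria.

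Our second main result describes the disconnected solution sets of symmetric monotone VVIs (Theorems \ref{thm_weak} and \ref{thm_proper}). The epigraph of any lower semicontinuous function $\rho:\R^{n-1}\to[0,+\infty]$ is the weak Pareto, the Pareto, and the proper Pareto solution set of an unconstrained problem with $C^\infty$ convex objectives. So Hieu's question has a negative answer for all three sets. Conversely, a disconnected weak Pareto solution set is homeomorphic to such an epigraph, possibly joined with a cylinder over a weak Pareto solution set in one variable fewer. A disconnected proper Pareto solution set is homeomorphic to the part of such an epigraph lying over a $\sigma$-compact set.

Although symmetry does not force connectedness, Hieu's view turns out to be correct. We give an unbounded and a compact weak Pareto solution set of monotone bicriteria problems which are not homeomorphic to that of any symmetric monotone problem, whatever its numbers of variables and criteria (Theorem \ref{thm_sep}).

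Section \ref{sec_pre} collects definitions and known facts. Basic multifunctions are characterized in Section \ref{sec_basic}, and symmetric problems are treated in Section \ref{sec_sym}. Section \ref{sec_ex} contains the examples and two open questions.

\section{Preliminaries}\label{sec_pre}

Throughout, $K\subset\R^n$ is nonempty, closed and convex, and $F_1,\dots,F_m:K\to\R^n$ are continuous. The problem with these data is denoted by $\VVI(F,K)$. It is \emph{monotone} if $\langle F_l(y)-F_l(x),y-x\rangle\ge0$ for all $x,y\in K$ and all $l$.

\begin{definition}
A point $x\in K$ belongs to the \emph{weak Pareto solution set} $\Sol^w(F,K)$ if no $y\in K$ satisfies $\langle F_l(x),y-x\rangle<0$ for all $l$. It belongs to the \emph{Pareto solution set} $\Sol(F,K)$ if no $y\in K$ satisfies $\langle F_l(x),y-x\rangle\le0$ for all $l$ with at least one strict inequality.
\end{definition}

Let $\Delta=\{\xi\in\R^m_+:\sum_l\xi_l=1\}$, with vertices $e_1,\dots,e_m$ and relative interior $\ri\Delta$. Put $F_\xi=\sum_l\xi_lF_l$. The \emph{basic multifunction} $S:\Delta\rightrightarrows\R^n$ is given by
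$$S(\xi)=\{x\in K:\langle F_\xi(x),y-x\rangle\ge0\ \ \forall y\in K\},$$
and $\dom S=\{\xi:S(\xi)\neq\emptyset\}$. The \emph{proper Pareto solution set} is $\Sol^{pr}(F,K)=S(\ri\Delta)$.

\begin{theorem}[see \cite{LKLY98}]\label{thm_scal}
One has $\Sol^{pr}(F,K)\subset\Sol(F,K)\subset\Sol^w(F,K)=S(\Delta)$.
\end{theorem}

The graph of $S$ is closed. Hence $\Sol^w(F,K)$ is closed and $\Sol^{pr}(F,K)$ is $\sigma$-compact, that is, a countable union of compact sets. We use two classical facts \cite{KS80}. By the Hartman--Stampacchia theorem, $\dom S=\Delta$ if $K$ is compact. By Minty's lemma, a monotone problem satisfies
\begin{equation}\label{minty}
S(\xi)=\{x\in K:\langle F_\xi(y),y-x\rangle\ge0\ \ \forall y\in K\}.
\end{equation}
In particular, its basic multifunction has convex values.

The next lemma is a special case of the theorem on connected images under upper semicontinuous multifunctions.

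\begin{lemma}[see {\cite[Theorem 3.1]{W83}}]\label{lem_conn}
Let $T\subset\R^m$ be compact and convex. If $Z:T\rightrightarrows\R^n$ has a compact graph and nonempty convex values, then $Z(T)$ is connected.
\end{lemma}

We also need \cite[Theorem 4.2]{Hieu18}, for which we include a short proof.

\begin{lemma}\label{lem_bdd}
If $\VVI(F,K)$ is monotone and $\Sol^w(F,K)$ is nonempty and bounded, then this set is connected and $\dom S=\Delta$.
\end{lemma}
\begin{proof}
Take a closed ball $B$ with $S(\Delta)\subset\inte B$, and let $S_B$ be the basic multifunction of $\VVI(F,K\cap B)$. Its values are nonempty, so $S_B(\Delta)$ is connected by Lemma \ref{lem_conn}. Since $K$ is convex, $S_B(\xi)\cap\inte B=S(\xi)$ for all $\xi$. Thus $S_B(\Delta)$ is the disjoint union of the nonempty closed set $S(\Delta)$ and a closed subset of $\partial B$. The latter must be empty, so $S=S_B$.
\end{proof}

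\begin{definition}\label{def_sym}
The problem is \emph{skew-symmetric affine} if $F_l(x)=M_lx+q_l$ with $M_l^T=-M_l$ for all $l$. It is \emph{symmetric} if there are functions $f_l:K\to\R$, called \emph{potentials}, such that
$$f_l(y)-f_l(x)=\int_0^1\langle F_l(x+t(y-x)),y-x\rangle\,dt\qquad\forall x,y\in K.$$
\end{definition}

Skew-symmetric affine problems are monotone. In \cite{Hieu18}, symmetry means that the Jacobian matrices of the $F_l$ are symmetric on $K$. For $C^1$ operators this yields potentials, by Stokes' theorem on triangles in $K$.

The potentials of a symmetric monotone problem are continuous and convex, and $S(\xi)$ is the set of minimizers of $f_\xi=\sum_l\xi_lf_l$ on $K$. Thus $S(\Delta)$ is also the weak Pareto solution set of the convex problem of minimizing $(f_1,\dots,f_m)$ on $K$.

Extend a continuous convex function $f:K\to\R$ by $+\infty$ outside $K$. Its \emph{recession function}
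$$f^\infty(v)=\sup_{t>0}\frac{f(x+tv)-f(x)}{t}=\lim_{t\to+\infty}\frac{f(x+tv)-f(x)}{t}\in(-\infty,+\infty]$$
does not depend on $x\in K$, and $R(f)=\{v:f^\infty(v)\le0\}$ is a closed convex cone. The nonempty sublevel sets of $f$ are all compact if $R(f)=\{0\}$, and all unbounded otherwise \cite[Section 8]{R70}. It is clear from the formula that $(f+g)^\infty=f^\infty+g^\infty$, that $f$ is nonincreasing in the directions of $R(f)$, and that $f^\infty\ge0$ if $f$ is bounded below.

\section{Basic multifunctions}\label{sec_basic}

Let $\B$ be the space of \emph{bi-affine functions}
$$u(\xi,x)=\sum_{l=1}^m\xi_l\big(\langle a_l,x\rangle+b_l\big),\qquad(\xi,x)\in\Delta\times\R^n.$$
We identify $u$ with $(a_l,b_l)_{l=1}^m\in\R^{m(n+1)}$. For a family $\U\subset\B$, put
$$S_\U(\xi)=\{x\in\R^n:u(\xi,x)\ge0\ \ \forall u\in\U\}.$$

\begin{definition}
A nonempty family $\U\subset\B$ is \emph{finitely solvable} if for every finite $\U'\subset\U$ there is a ball which meets $S_{\U'}(\xi)$ for all $\xi\in\Delta$.
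\end{definition}

The ball may depend on $\U'$, so $S_\U$ itself may have empty values.

\begin{theorem}\label{thm_char}
The following statements hold.
\begin{description}
\item[\rm(a)] The basic multifunction of a monotone VVI in $\R^n$ equals $S_\U$ for some finitely solvable family $\U$.
\item[\rm(b)] Let $\U$ be finitely solvable and let $d=m(n+1)+1$. Then $\xi\mapsto S_\U(\xi)\times\{0\}$ is the basic multifunction of a skew-symmetric affine VVI with $m$ criteria on $\R^n\times E$, where $E\subset\R^d$ is compact and convex.
\end{description}
Thus, if each $\R^n$ is identified with $\R^n\times\{0\}\subset\R^{n+1}$, then monotone VVIs, skew-symmetric affine VVIs, and finitely solvable families define the same class of multifunctions on $\Delta$.
\end{theorem}

\begin{proof}
(a) Let $\U$ consist of the functions $(\xi,x)\mapsto\langle F_\xi(y),y-x\rangle$ with $y\in K$, and of the affine functions of $x$ that are nonnegative on $K$. By \eqref{minty}, $S=S_\U$. A finite subfamily involves finitely many points $y$. Let $Q\subset K$ be a nonempty polytope containing them. For every $\xi$, the Hartman--Stampacchia theorem and Minty's lemma on $Q$ give $x\in Q$ with $\langle F_\xi(y),y-x\rangle\ge0$ for all $y\in Q$. So the subfamily can be solved in $Q$ for all weights.

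(b) Choose a sequence $u_1,u_2,\dots$ which is dense in $\U$ and in which every term occurs infinitely often. It defines the same multifunction as $\U$. There are numbers $1\le r_1\le r_2\le\cdots$ such that, for every $\xi\in\Delta$ and every $k$, some point $x^k(\xi)$ satisfies
\begin{equation}\label{xk}
\|x^k(\xi)\|\le r_k,\qquad u_j(\xi,x^k(\xi))\ge0\quad(j\le k).
\end{equation}
Choose $\varepsilon_j\in(0,1]$ such that
\begin{equation}\label{epsj}
\varepsilon_j|u_j(\xi,x)|\le 1/j\qquad\text{whenever }\xi\in\Delta,\ \|x\|\le r_j.
\end{equation}
The points $w_j=(\varepsilon_ju_j,\varepsilon_j/j)\in\B\times\R=\R^d$ tend to $0$. Define
$$E=\Big\{\sum_{j\ge1}\theta_jw_j:\ \theta_j\ge0,\ \sum_{j\ge1}\theta_j\le1\Big\}.$$
The admissible sequences $\theta$ form a compact set in the product topology, and the series converges uniformly in $\theta$. Hence $E$ is compact and convex. Note that $0\in E$, that $\sigma\ge0$ for all $(u,\sigma)\in E$, and that $\sigma=0$ forces $u=0$.

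For $u=(a_j,b_j)_{j=1}^m$, let $G_l(x,u,\sigma)\in\R^n\times\B\times\R$ be the vector whose $x$-component is $-a_l$, whose $(a_l,b_l)$-component is $(x,1)$, whose $\sigma$-component is $1$, and whose other components vanish. The map $G_l$ is affine with a skew-symmetric linear part. For $z=(x,u,\sigma)$ and $z'=(x',u',\sigma')$,
$$\langle G_\xi(z),z'-z\rangle=\big(u'(\xi,x)+\sigma'\big)-\big(u(\xi,x')+\sigma\big).$$
Therefore $z\in\R^n\times E$ solves the problem with weight $\xi$ if and only if
\begin{equation}\label{saddle}
u(\xi,x')+\sigma\le u'(\xi,x)+\sigma'\qquad\forall x'\in\R^n,\ \forall(u',\sigma')\in E.
\end{equation}

If $x\in S_\U(\xi)$, then the right-hand side of \eqref{saddle} is nonnegative, so $(x,0,0)$ is a solution.

Conversely, assume \eqref{saddle} and write $(u,\sigma)=\sum_j\theta_jw_j$. Take $(u',\sigma')=0$ and $x'=x^k(\xi)$. By \eqref{xk} and \eqref{epsj},
$$\sigma\le-\sum_{j\ge1}\theta_j\varepsilon_ju_j(\xi,x^k(\xi))\le\sum_{j>k}\frac{\theta_j}{j}\le\frac1k.$$
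As $k$ is arbitrary, $\sigma=0$, and so $u=0$. Now take $(u',\sigma')=w_j$ in \eqref{saddle} to obtain $u_j(\xi,x)\ge-1/j$ for all $j$. Every term of the sequence occurs infinitely often, so $u_j(\xi,x)\ge0$ for all $j$. Hence $x\in S_\U(\xi)$.
\end{proof}

\begin{corollary}\label{cor_skew}
For every monotone $\VVI(F,K)$ in $\R^n$ with $m$ criteria there is a skew-symmetric affine $\VVI(G,\widetilde K)$ in $\R^{(m+1)(n+1)}$ with $m$ criteria such that
$$\Sol^w(G,\widetilde K)=\Sol^w(F,K)\times\{0\},\qquad \Sol^{pr}(G,\widetilde K)=\Sol^{pr}(F,K)\times\{0\}.$$
\end{corollary}
\begin{proof}
Combine the two parts of Theorem \ref{thm_char} with Theorem \ref{thm_scal}.
\end{proof}

\begin{remark}
Using Minty's inequalities to give a scalar monotone variational inequality a convex reformulation in more variables is a known idea; see \cite{JN21} and its references. The construction above treats all weights at once, including those without solutions, and makes the new variables vanish. Part (a) only uses that $\langle F_\xi(x),y-x\rangle\ge0$ implies $\langle F_\xi(y),y-x\rangle\ge0$. So Corollary \ref{cor_skew} remains true when every $F_\xi$ is merely pseudomonotone. We make no claim about the Pareto solution set of $\VVI(G,\widetilde K)$.
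\end{remark}

In the bounded case the family $\U$ can be eliminated from the characterization.

\begin{theorem}\label{thm_bounded}
Let $S:\Delta\rightrightarrows\R^n$ be a multifunction with graph $\Gamma$, and suppose that $S(\Delta)$ is nonempty and bounded. Then $\xi\mapsto S(\xi)\times\{0\}$ is the basic multifunction of a monotone VVI in some $\R^{n+d}$ if and only if the following two conditions hold.
\begin{description}
\item[\rm(i)] The set $\Gamma$ is closed, and $S(\xi)\ne\emptyset$ for all $\xi\in\Delta$.
\item[\rm(ii)] A convex combination $(\bar\xi,\bar x)=\sum_i\lambda_i(\xi^i,x^i)$ of points of $\Gamma$, with all $\lambda_i>0$, belongs to $\Gamma$ whenever
\begin{equation}\label{cov}
\sum_i\lambda_i\,\xi^i(x^i)^T=\bar\xi\,\bar x^T.
\end{equation}
\end{description}
In this case the VVI can be chosen skew-symmetric affine, with $d=m(n+1)+1$.
\end{theorem}

\begin{proof}
Adding zero coordinates affects neither (i) nor (ii), so for the necessity we may assume $d=0$. The graph is closed, and Lemma \ref{lem_bdd} gives the rest of (i). Under \eqref{cov}, one has $u(\bar\xi,\bar x)=\sum_i\lambda_iu(\xi^i,x^i)$ for every $u\in\B$. So (ii) follows from Theorem \ref{thm_char}(a).

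Assume (i) and (ii), and let $\U$ be the family of all $u\in\B$ that are nonnegative on $\Gamma$. It is finitely solvable, because $S$ has nonempty values and a bounded image. By Theorem \ref{thm_char}(b), it suffices to show that $S_\U(\xi)\subset S(\xi)$.

Put $\tau(\xi,x)=(\xi,\xi x^T)$. Suppose that $\tau(\xi,x)=\sum_i\lambda_i\tau(\xi^i,x^i)$ is a convex combination with $(\xi^i,x^i)\in\Gamma$. Then $\xi=\bar\xi$, and adding the rows of the matrices gives $x=\bar x$. Thus \eqref{cov} holds, and $(\xi,x)\in\Gamma$ by (ii). Consequently, if $\xi\in\Delta$ and $x\notin S(\xi)$, then $\tau(\xi,x)$ lies outside the compact convex set $\conv\tau(\Gamma)$. Choose an affine function $\ell$ which is nonnegative on this set and negative at $\tau(\xi,x)$. Then $\ell\circ\tau\in\U$, so $x\notin S_\U(\xi)$.
\end{proof}

\begin{remark}
Equation \eqref{cov} says that the weights and the solutions are uncorrelated. Condition (ii) is analogous to polyconvexity \cite{Ball}, with the products $\xi_lx_j$ in place of minors. It implies that the sets $S(\xi)$ and $S^{-1}(x)$ are convex, but it is stronger. For instance, let $m=2$, write $S(t)$ for $S(t,1-t)$, and let $w\in\R^n$. Taking $\lambda=(\frac19,\frac49,\frac49)$ shows that
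$$0\in S(0),\quad 2w\in S(\tfrac12),\quad w\in S(1)\qquad\Longrightarrow\qquad\tfrac43w\in S(\tfrac23).$$
A continuous injective curve in the plane need not have this property.
\end{remark}

\begin{corollary}\label{cor_star}
If $X\subset\R^n$ is nonempty, compact and star-shaped, then $X\times\{0\}$ is the weak Pareto solution set of a skew-symmetric affine VVI with $n+1$ criteria.
\end{corollary}
\begin{proof}
After a translation, $X$ is star-shaped about $0$. Choose $a_1,\dots,a_{n+1}\in\R^n$ whose convex hull contains the closed unit ball, and put $a(\xi)=\sum_l\xi_la_l$. Define
$$S(\xi)=X\cap\R_+a(\xi)\ \text{ if }\|a(\xi)\|\ge1,\qquad S(\xi)=\{0\}\ \text{ otherwise}.$$
Then $S(\Delta)=X$, and condition (i) of Theorem \ref{thm_bounded} holds.

To check (ii), write $a^i=a(\xi^i)$ and $x^i=r_ia^i$, where $r_i\ge0$, and $r_i=0$ if $\|a^i\|<1$. If all $r_i$ vanish, then $\bar x=0\in S(\bar\xi)$. Otherwise \eqref{cov} gives
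$$\sum_i\lambda_ir_i\,a^i(a^i)^T=a(\bar\xi)\,\bar x^T.$$
This matrix is nonzero, positive semidefinite and of rank one. Hence all $x^i$ lie on one line through $0$, and $\bar x\neq0$ is a positive multiple of $a(\bar\xi)$. That line meets $X$ in an interval, so $\bar x\in X$. Taking traces, we get
$$\|a(\bar\xi)\|\,\|\bar x\|=\sum_i\lambda_i\|a^i\|\,\|x^i\|\ge\sum_i\lambda_i\|x^i\|\ge\|\bar x\|.$$
Thus $\|a(\bar\xi)\|\ge1$ and $\bar x\in S(\bar\xi)$.
\end{proof}

\section{Symmetry and disconnectedness}\label{sec_sym}

In this section $\VVI(F,K)$ is symmetric and monotone, with potentials $f_1,\dots,f_m$. We first show that disconnectedness forces one recession direction common to all weights. The comparison of objective values in the next lemma is classical; it is also the starting point of \cite[Lemma 7]{Hieu26}.

\begin{lemma}\label{lem_seg}
Let $\xi,\eta\in\Delta$, $x\in S(\xi)$, and $R(f_\eta)=\{0\}$. Then $S(\eta)\ne\emptyset$, and there is a connected set $Z\subset S([\xi,\eta])$ which contains $x$ and $S(\eta)$, and on which $f_\eta\le f_\eta(x)$.
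\end{lemma}
\begin{proof}
The set $D=\{z\in K:f_\eta(z)\le f_\eta(x)\}$ is compact and convex, and it contains $x$ and $S(\eta)$. For $\zeta\in[\xi,\eta]$ and $z\in K\setminus D$ one has $f_\zeta(z)\ge f_\zeta(x)$. So a minimizer of $f_\zeta$ on $D$ is a minimizer on $K$, and $S(\zeta)\cap D\neq\emptyset$. Apply Lemma \ref{lem_conn} to $\zeta\mapsto S(\zeta)\cap D$ on $[\xi,\eta]$.
\end{proof}

\begin{proposition}\label{prop_dir}
If the weak (respectively, proper) Pareto solution set is disconnected, then there is a unit vector $v$ with the following property. After replacing the $F_l$ by finitely many of their convex combinations, without changing this solution set, one has $f_l^\infty(v)=0$ for all $l$.
\end{proposition}
\begin{proof}
Let $W=\Delta$ (respectively, $W=\ri\Delta$) and $\Lambda=W\cap\dom S$. For $\xi\in\Lambda$ the function $f_\xi$ is bounded below, so $f_\xi^\infty\ge0$.

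Suppose that no unit vector belongs to all the cones $R(f_\xi)$, $\xi\in\Lambda$. By compactness of the unit sphere, there are $\xi^1,\dots,\xi^k\in\Lambda$ with $\bigcap_iR(f_{\xi^i})=\{0\}$. Let $\eta\in W$ be their average. As each $f^\infty_{\xi^i}$ is nonnegative, $R(f_\eta)=\{0\}$. By Lemma \ref{lem_seg}, every point of $S(W)$ lies in a connected subset of $S(W)$ containing the nonempty set $S(\eta)$. So $S(W)$ is connected, contrary to the assumption.

Hence there is a unit vector $v$ such that $\Lambda\subset P:=\{\xi\in\Delta:f_\xi^\infty(v)=0\}$. The set $P$ is a polytope: it is cut out by one linear equation from the face of $\Delta$ spanned by those $e_l$ with $f_l^\infty(v)<+\infty$. Take as new operators the $F_\zeta$, where $\zeta$ runs over the vertices of $P$. The new weak and proper Pareto solution sets are $S(P)$ and $S(\ri P)$. If $W=\Delta$, then $S(P)=S(W)$. If $W=\ri\Delta$, then $P$ is the intersection of $\Delta$ with a linear subspace meeting $\ri\Delta$. In that case $\ri P=P\cap\ri\Delta$, and $S(\ri P)=S(W)$.
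\end{proof}

In the situation of Proposition \ref{prop_dir}, choose orthonormal coordinates $x=(y,s)\in\R^{n-1}\times\R$ with $v=(0,1)$. Lines parallel to $v$ are called \emph{vertical}. Every $f_l$ is nonincreasing in $s$. Put
$$E_l=\{x\in K:f_l(x+tv)=f_l(x)\ \ \forall t\ge0\},\qquad I=\{l:E_l\text{ contains a vertical line}\}.$$
Each $E_l$ is closed and satisfies $E_l+\R_+v\subset E_l$. We record three facts.
\begin{description}
\item[\rm(P1)] If $x\in S(\xi)$, then $x+\R_+v\subset S(\xi)$, and $x\in E_l$ whenever $\xi_l>0$. Indeed, no $f_l$ increases along this half-line, and $f_\xi$ is already minimal at $x$.
\item[\rm(P2)] If $l\in I$, then $f_l^\infty(\pm v)=0$. Hence $K=K'\times\R$ for a closed convex set $K'\subset\R^{n-1}$, and $f_l$ does not depend on $s$. As a function of $y$, it is a potential of the monotone operator formed by the first $n-1$ components of $F_l(y,0)$.
\item[\rm(P3)] Let $E\subset\R^n$ be a closed set with $E+\R_+v\subset E$ which contains no vertical line. Then $E$ is the epigraph of a lower semicontinuous (lsc) function $\rho_0:\R^{n-1}\to(-\infty,+\infty]$. This function is bounded below on compact sets, so it has a real-valued continuous minorant $\varphi$. The homeomorphism $(y,s)\mapsto(y,s-\varphi(y))$ preserves every vertical line and maps $E$ onto the epigraph of the nonnegative lsc function $\rho=\rho_0-\varphi$.
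\end{description}
Here $\epi\rho=\{(y,s):s\in\R,\ s\ge\rho(y)\}$ and $\dom\rho=\{y:\rho(y)<+\infty\}$.

The next lemma supplies the objectives for the converse statements.

\begin{lemma}\label{lem_smooth}
Let $\rho:\R^k\to[0,+\infty]$ be lsc and let $\kappa(y)=\sqrt{1+\|y\|^2}$. There is a $C^\infty$ function $p:\R^k\times\R\to[0,+\infty)$ such that $\kappa(y)+p(y,s)$ is convex, $p^{-1}(0)=\epi\rho$, and $p(y,s)\to0$ as $s\to+\infty$ for every $y$.
\end{lemma}
\begin{proof}
Being lsc and nonnegative, $\rho$ is the pointwise supremum of a sequence $\omega_1,\omega_2,\dots$ of nonnegative $C^\infty$ functions with compact supports. One may take the zero function and the functions $r\chi_B$, where $B$ is a ball with rational centre and radius, $r>0$ is rational with $r\le\rho$ on $B$, and $\chi_B$ is a smooth function with values in $[0,1]$, supported in $B$ and equal to $1$ on the concentric ball of half the radius.

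Fix a convex $C^\infty$ function $\psi:\R\to\R$ with $\psi=0$ on $(-\infty,0]$, $\psi>0$ on $(0,+\infty)$, and $\psi'=1$ on $[1,+\infty)$. Put $p_j(y,s)=\psi(\omega_j(y)-s)$. Then $0\le p_j\le\max\omega_j+\max\{-s,0\}$, and every partial derivative of $p_j$ of positive order is bounded. Since $\nabla^2\kappa$ is positive definite and $\omega_j$ has compact support, we can choose $\varepsilon_j>0$ with
\begin{gather*}
\varepsilon_j(1+\max\omega_j)\le2^{-j},\qquad \varepsilon_j\sup|\partial^\alpha p_j|\le2^{-j}\quad(1\le|\alpha|\le j),\\
\varepsilon_j\|\nabla^2\omega_j(y)\|\le2^{-j}\lambda_{\min}(\nabla^2\kappa(y))\quad(y\in\R^k).
\end{gather*}
Then $p=\sum_j\varepsilon_jp_j$ is of class $C^\infty$. It vanishes exactly where $s\ge\omega_j(y)$ for all $j$, that is, on $\epi\rho$. By dominated convergence, $p(y,s)\to0$ as $s\to+\infty$.

The second derivative of $p_j$ in a direction $(w,t)$ is
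$$\psi''\cdot\big(\langle\nabla\omega_j,w\rangle-t\big)^2+\psi'\cdot\langle\nabla^2\omega_j\,w,w\rangle\ \ge\ -\|\nabla^2\omega_j\|\,\|w\|^2,$$
because $\psi''\ge0$ and $0\le\psi'\le1$. So each function $2^{-j}\kappa+\varepsilon_jp_j$ is convex, and so is their sum $\kappa+p$.
\end{proof}

\subsection{Weak Pareto solution sets}

For $n\ge2$, consider the subsets of $\R^n$ of the form
\begin{equation}\label{form_w}
(L\times\R)\cup\epi\rho,
\end{equation}
where $\rho:\R^{n-1}\to[0,+\infty]$ is lsc, and $L$ is either empty or the weak Pareto solution set of a symmetric monotone VVI whose constraint set $K'\subset\R^{n-1}$ contains $\dom\rho$.

\begin{theorem}\label{thm_weak}
The following statements hold.
\begin{description}
\item[\rm(a)] If the weak Pareto solution set $X$ of a symmetric monotone VVI in $\R^n$ is disconnected, then $n\ge2$ and a homeomorphism of $\R^n$ maps $X$ onto a set of the form \eqref{form_w}. If $X$ contains no line, one can take $L=\emptyset$.
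\item[\rm(b)] Every set of the form \eqref{form_w} is the weak Pareto solution set of a symmetric monotone VVI in $\R^n$. If $L=\emptyset$, one can take $K=\R^n$, $m=n$, and potentials of class $C^\infty$, in such a way that
$$\Sol^{pr}(F,K)=\Sol(F,K)=\Sol^w(F,K)=\epi\rho.$$
\end{description}
\end{theorem}

\begin{proof}
(a) Apply Proposition \ref{prop_dir} and use the notation introduced after it. By (P1), $X+\R_+v\subset X$. As $X$ is disconnected, $n\ge2$. If $I=\emptyset$, put $L=\emptyset$. Otherwise, by (P2), the potentials $f_l$ with $l\in I$ define a symmetric monotone VVI on $K'$, and we let $L$ be its weak Pareto solution set. The union of the sets $S(\xi)$ over the weights supported in $I$ is $L\times\R$. By (P1), every other $S(\xi)$ is contained in
$$E=X\cap\bigcup_{l\notin I}E_l.$$
Hence $X=(L\times\R)\cup E$, and $L=\emptyset$ if $X$ contains no line. The set $E$ is closed and $E+\R_+v\subset E$. For $l\notin I$, the intersection of $E_l$ with any vertical line is bounded below, so $E$ contains no vertical line. The assertion now follows from (P3). If $I\neq\emptyset$, then $\dom\rho\subset K'$ because $E\subset K'\times\R$.

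(b) Take $\kappa$ and $p$ from Lemma \ref{lem_smooth} with $k=n-1$. Choose $a_1,\dots,a_n\in\R^{n-1}$ whose convex hull contains the unit ball, and put
$$f_l(y,s)=\kappa(y)-\langle a_l,y\rangle+p(y,s),\qquad F_l=\nabla f_l\qquad(l=1,\dots,n).$$
These functions are convex and of class $C^\infty$. Since $\inf_sp(y,s)=0$, every minimizer of $f_\xi$ on $\R^n$ is a zero of $p$, and so lies in $\epi\rho$. Conversely, let $(y,s)\in\epi\rho$. As $\|\nabla\kappa(y)\|<1$, there is $\xi\in\ri\Delta$ with $\sum_l\xi_la_l=\nabla\kappa(y)$. Then $(y,s)$ minimizes both $f_\xi-p$ and $p$, so it belongs to $S(\xi)$. By Theorem \ref{thm_scal}, all three solution sets equal $\epi\rho$.

Now let $L$ be the weak Pareto solution set of a problem on $K'$ with potentials $g_1,\dots,g_r$. On $K'\times\R$ take the potentials $g_1(y),\dots,g_r(y),f_1(y,s),\dots,f_n(y,s)$. The weights supported on the $g_j$ contribute exactly $L\times\R$. For any other weight, the objective is a function of $y$ plus a positive multiple of $p$, so its minimizers lie in $\epi\rho$. Finally, $\epi\rho\subset K'\times\R$, and each of its points is a minimizer for a weight supported on the $f_l$.
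\end{proof}

\begin{corollary}
Let $n\ge2$. A disconnected space is homeomorphic to a weak Pareto solution set, containing no line, of a symmetric monotone VVI in $\R^n$ if and only if it is homeomorphic to the epigraph of an lsc function $\rho:\R^{n-1}\to[0,+\infty]$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm_weak}. For the sufficiency, replace $\rho(y)$ by $\rho(y)+\|y\|^2$. The new epigraph is homeomorphic to the old one and contains no line.
\end{proof}

\begin{remark}
If the set $L$ in \eqref{form_w} is disconnected, Theorem \ref{thm_weak}(a) applies to it in turn. Both parts of the proof preserve the smoothness class of the operators. So the theorem also holds for $C^1$ operators with symmetric Jacobian matrices, as in \cite{Hieu18}.
\end{remark}

Symmetry restricts the bounded solution sets as well, although they are always connected.

\begin{theorem}\label{thm_branch}
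Let $X$ be the weak Pareto solution set of a symmetric monotone VVI with $m$ criteria. If $X$ is bounded and $x\in X$, then $X\setminus\{x\}$ has at most $2^{m+1}-2$ connected components.
\end{theorem}
\begin{proof}
By Lemma \ref{lem_bdd}, each $S(e_l)$ is nonempty and compact, so $R(f_l)=\{0\}$. For nonempty $J\subset\{1,\dots,m\}$ define the convex sets
$$C_J=S(e_l)\ \text{ if }J=\{l\},\qquad C_J=\{z\in K:f_l(z)\le f_l(x)\ \ \forall l\in J\}\ \text{ if }|J|\ge2.$$
A convex set with a point removed has at most two components. So it suffices to show that every component of $X\setminus\{x\}$ meets some $C_J$ with $C_J\subset X$.

Let $z\in S(\xi)$ and $z\ne x$. If $f_l(z)<f_l(x)$ for some $l$, then Lemma \ref{lem_seg} with $\eta=e_l$ joins $z$ to $S(e_l)$ by a connected subset of $X$ on which $f_l\le f_l(z)$. This subset avoids $x$. Otherwise $f_l(x)\le f_l(z)$ for all $l$. Since $z$ minimizes $f_\xi$, equality holds for all $l$ in $J=\{l:\xi_l>0\}$. Then $z\in C_J\subset S(\xi)$.
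\end{proof}

\subsection{Proper Pareto solution sets}

\begin{theorem}\label{thm_proper}
A disconnected space is homeomorphic to the proper Pareto solution set of a symmetric monotone VVI if and only if it is homeomorphic to a set
\begin{equation}\label{form_pr}
\{(y,s)\in Y\times\R:s\ge\rho(y)\},
\end{equation}
where $k\ge1$, $Y\subset\R^k$ is $\sigma$-compact, and $\rho:\R^k\to[0,+\infty]$ is lsc. In this case the operators can be chosen constant.
\end{theorem}

\begin{proof}
\emph{Necessity.} Let $X\subset\R^n$ be a disconnected proper Pareto solution set. Apply Proposition \ref{prop_dir}. As before, (P1) gives $n\ge2$, and we argue by induction on $n$. If $I=\{1,\dots,m\}$, then (P2) gives $X=X'\times\R$, where $X'\subset\R^{n-1}$ is a disconnected proper Pareto solution set of a symmetric monotone VVI. The induction hypothesis applies to $X'$. The product of a set \eqref{form_pr} with $\R$ is again of that form, after a permutation of coordinates.

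Otherwise $E=\bigcap_lE_l$ contains no vertical line, and $X\subset E$ by (P1). Let $Y$ be the projection of $X$ to $\R^{n-1}$, which is $\sigma$-compact. If $(y,s)\in X$ and $(y,s')\in E$, then
$$f_l(y,s')=f_l(y,\max\{s,s'\})=f_l(y,s)\qquad(l=1,\dots,m),$$
so $(y,s')\in X$. Thus $X=E\cap(Y\times\R)$, and (P3) completes the argument.

\emph{Sufficiency.} Write $Y=\bigcup_{j\ge1}Y_j$ with $Y_j$ compact, and let $\sigma=\sum_j2^{-j}\mathbf 1_{Y_j}$. This function is upper semicontinuous, takes values in $[0,1]$, and is positive exactly on $Y$. For $y,z\in\R^k$ and $r\in\R$, put
$$\kappa(y,r)=\sqrt{1+\|y\|^2+r^2},\qquad \ell_z(y)=\frac{1+\langle y,z\rangle}{\kappa(z,0)},\qquad Q(y,r)=\sup_{z\in\R^k}\{\ell_z(y)+\sigma(z)r\}.$$
By the Cauchy--Schwarz inequality, $\ell_z(y)\le\kappa(y,0)$, with equality for $z=y$. Moreover, if $\ell_{z_i}(y)\to\kappa(y,0)$, then the unit vectors $(1,z_i)/\kappa(z_i,0)$ tend to $(1,y)/\kappa(y,0)$, so $z_i\to y$. The function $Q$ is finite and convex, and $Q(y,0)=\kappa(y,0)$.

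Apply Lemma \ref{lem_smooth} on $\R^{k+1}$ to the lsc function equal to $\rho(y)$ for $r=0$ and to $+\infty$ for $r\ne0$. This gives a function $p(y,r,s)$ that vanishes exactly when $r=0$ and $s\ge\rho(y)$. On the closed convex set
$$K=\{(y,r,s,t):r\ge0,\ t\ge Q(y,r)+\kappa(y,r)+p(y,r,s)\}$$
take the linear potentials $t-\langle a_l,y\rangle$ $(l=1,\dots,k+1)$ and $t-r$, where $\conv\{a_1,\dots,a_{k+1}\}$ contains the ball of radius $2$ about $0$. The positive weights give the objectives $t-\langle a,y\rangle-\varepsilon r$, where $(a,\varepsilon)$ ranges over the interior of the simplex $T$ with vertices $(a_l,0)$ and $(0,1)$. In particular, $\varepsilon>0$.

Since $\inf_sp(y,r,s)=0$, a point minimizes such an objective on $K$ if and only if it has the form $(y,0,s,2\kappa(y,0))$, where $s\ge\rho(y)$ and $(y,0)$ minimizes
$$H(y',r)=Q(y',r)+\kappa(y',r)-\langle a,y'\rangle-\varepsilon r\qquad\text{on }\R^k\times\R_+.$$
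It remains to show that the last condition holds for some $(a,\varepsilon)\in\inte T$ exactly when $y\in Y$.

Let $y\in Y$. Take $a=2y/\kappa(y,0)$ and $\varepsilon\in(0,\sigma(y)]$ so small that $(a,\varepsilon)\in\inte T$; this is possible because $\|a\|<2$. For $r\ge0$,
$$H(y',r)\ge2\ell_y(y')-\langle a,y'\rangle+(\sigma(y)-\varepsilon)r\ge\frac{2}{\kappa(y,0)}=H(y,0).$$

Let $y\notin Y$ and $\varepsilon>0$. Then $\sigma<\varepsilon/2$ on a neighbourhood of $y$, and there is $c>0$ such that $\ell_z(y)\le\kappa(y,0)-c$ for all $z$ outside it. Hence $Q(y,r)\le Q(y,0)+\varepsilon r/2$ for $0\le r\le c$. Also $\kappa(y,r)\le\kappa(y,0)+r^2$. So $H(y,r)<H(y,0)$ for small $r>0$.

The proper Pareto solution set is therefore $\{(y,0,s,2\kappa(y,0)):y\in Y,\ s\ge\rho(y)\}$, which is homeomorphic to \eqref{form_pr}.
\end{proof}

\section{Examples and open questions}\label{sec_ex}

\subsection{Examples}

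\begin{example}
Let $Z\subset\R$ be closed, and let $\rho=0$ on $Z$ and $\rho=+\infty$ elsewhere. Theorem \ref{thm_weak}(b) gives two convex $C^\infty$ functions on $\R^2$ whose gradients define an unconstrained VVI with all three solution sets equal to $Z\times[0,+\infty)$. For $Z=\{0,1\}$ we get two parallel half-lines, and for the Cantor set we get uncountably many components. This answers \cite[Question 5.2]{Hieu18} and the second question of \cite[Remark 18]{Hieu26} in the negative.
\end{example}

\begin{example}\label{ex_lines}
The following is a variant of a construction in \cite[Theorem 3.2]{HieuNum}. Use coordinates $(x_j,z_j)$, $j\in\{-1,0,1\}$, on $K=\R^6$. For $t\in[-1,1]$ consider the skew-symmetric affine operator whose $j$-th pair of components is
$$\big(-(t-j)z_j,\ (t-j)x_j-1\big).$$
Let $F_1$ and $F_2$ correspond to $t=1$ and $t=-1$, so that $F_\xi$ corresponds to $t=\xi_1-\xi_2$. There is no solution for $t\in\{-1,0,1\}$. For every other $t$, the unique solution is $x_j=1/(t-j)$, $z_j=0$. Since $t=1/x_0$, all three solution sets are homeomorphic to $(-1,0)\cup(0,1)$, that is, to two disjoint lines.
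\end{example}

\begin{example}\label{ex_fan}
Let $Z\subset\Delta$ be nonempty and compact. Define $S:\Delta\rightrightarrows\R^m$ by $S(\xi)=\{r\xi:0\le r\le1\}$ for $\xi\in Z$, and $S(\xi)=\{0\}$ otherwise. Condition (i) of Theorem \ref{thm_bounded} is clear. To check (ii), write $x^i=r_i\xi^i$ and $\bar r=\sum_i\lambda_ir_i$. We may assume $\bar r>0$. Equation \eqref{cov} reads
$$\sum_i\lambda_ir_i\,\xi^i(\xi^i)^T=\bar\xi\,\bar x^T.$$
This matrix has rank one, so all $\xi^i$ with $r_i>0$ equal one point $\zeta\in Z$. Then $\bar x=\bar r\zeta$ and $\bar\xi=\zeta$, which proves (ii). Hence the cone $S(\Delta)$ over $Z$, with zero coordinates added, is the weak Pareto solution set of a skew-symmetric affine VVI with $m$ criteria. For $m=2$ and a Cantor set $Z$, this cone is the \emph{Cantor fan}.
\end{example}

\begin{theorem}\label{thm_sep}
Two disjoint lines and the Cantor fan are each homeomorphic to the weak Pareto solution set of a monotone bicriteria VVI. Neither is homeomorphic to the weak Pareto solution set of a symmetric monotone VVI, with any finite numbers of variables and criteria.
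\end{theorem}
\begin{proof}
The first statement is given by Examples \ref{ex_lines} and \ref{ex_fan}. The Cantor fan is compact, and removing its vertex leaves uncountably many components. So Theorem \ref{thm_branch} excludes it.

Suppose that a symmetric monotone VVI has a weak Pareto solution set homeomorphic to two disjoint lines. By Theorem \ref{thm_weak}(a), the same is true of a set $X$ of the form \eqref{form_w}. As $X$ is a one-dimensional manifold without boundary, every open vertical interval contained in $X$ is open in $X$.

Assume that some $y\notin L$ has $\rho(y)<+\infty$. The vertical line over $y$ meets $X$ in a closed half-line. Since $X$ has no boundary, the endpoint $(y,\rho(y))$ is a limit of points $(y_i,s_i)\in X$ with $y_i\ne y$. For large $i$ the points $(y_i,\rho(y)+1)$ belong to $X$, and they converge to $(y,\rho(y)+1)$. This contradicts the openness of $\{y\}\times(\rho(y),+\infty)$ in $X$.

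Hence $X=L\times\R$. Each vertical line in $X$ is open and closed in $X$, so $L$ consists of two points. But $L$ is a weak Pareto solution set of a monotone VVI, which contradicts Lemma \ref{lem_bdd}.
\end{proof}

\subsection{Open questions}

The solution set in Example \ref{ex_lines} is semi-algebraic but unbounded, while the Cantor fan is compact but not semi-algebraic. Also, our characterizations do not cover the Pareto solution set when it differs from the weak and the proper one.

\begin{question}
Is every bounded semi-algebraic weak Pareto solution set of a monotone VVI homeomorphic to the weak Pareto solution set of a symmetric monotone VVI?
\end{question}

\begin{question}
Is the Pareto solution set of every monotone VVI homeomorphic to the Pareto solution set of a skew-symmetric affine VVI on a closed convex set?
\end{question}

\end{document}
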